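# On the backward error of repeated squaring and of matrix polynomial evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoktunowicz and Wróbel showed that divide and conquer evaluates a scalar polynomial of degree $N$ with a backward error of $O(\log N)$ roundoffs in the coefficients and $O(1)$ in the argument. We ask what remains of this for a matrix argument. We use the spectral norm and allow a normwise error $\epsilon\le 0.01/N$ in each matrix operation. Their scheme, which includes repeated squaring and the Paterson–Stockmeyer splitting, then has error constants of order $N$, already for $2\times2$ matrices. We propose an algorithm that averages over shifted bracketings. For $w(X)=\sum a_nX^n$ and any square $X$ it returns $w(X+E)+F$, where $\|E\|=O(\epsilon)\|X\|$ and $\|F\|=O(\epsilon\log N)\sum|a_n|\|X\|^n$. It needs $O(\sqrt N)$ matrix products, and $O(\log N)$ for a single power. In dimension at least $N$, and to first order in $\epsilon$, no fixed sequence of products and linear combinations improves on the order $\log N$.

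*AMS subject classification:* 65F60, 65G50.

## 1. Introduction

We study the rounding errors made in evaluating
$$w(X)=\sum_{n=0}^N a_nX^n,\qquad a_n\in\mathbb C,\quad X\in\mathbb C^{d\times d},\quad N\ge2. \tag{1}$$
For $d=1$, Smoktunowicz and Wróbel [11] analysed a divide-and-conquer algorithm called PEMA. They observed that the errors of repeated powering, although amplified $N$-fold, act essentially as one small perturbation of the argument. The same splitting is the usual method for matrices (cf. [9] and [6], Chapter 4), but their proof uses commutativity. We ask whether the observation holds for matrices and, if it does not, whether it holds for another algorithm of similar cost.

All norms are spectral. We assume that
$$\begin{gathered}\|fl(UV)-UV\|\le\epsilon\|U\|\|V\|,\qquad \|fl(aU)-aU\|\le\epsilon|a|\|U\|,\\ \|fl(U+V)-(U+V)\|\le\epsilon(\|U\|+\|V\|),\end{gathered}\tag{2}$$
and that halving is exact. Barring overflow and underflow, conventional binary arithmetic with unit roundoff $\epsilon_M$ satisfies (2) with $\epsilon=O(d^2)\epsilon_M$ (cf. [5], Chapter 3). In lower bounds the errors are arbitrary subject to (2), in the spirit of [3].

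An algorithm has *constants* $A_N,Z_N$ if the computed value always satisfies
$$\tilde w=w(X+E)+F,\qquad \|E\|\le Z_N\,\epsilon\|X\|,\qquad \|F\|\le A_N\,\epsilon\sum_{n=0}^N|a_n|\|X\|^n. \tag{3}$$
For $d=1$ the term $F$ can be distributed among the coefficients, so (3) is, to first order, the definition in [11]. The algorithm has *first-order constants* $A,Z$ if, for any fixed data, (3) holds with $A_N=A+o(1)$ and $Z_N=Z+o(1)$ as $\epsilon\to0$.

Since $\tilde w-F$ commutes with $X+E$, (3) implies
$$\|X\tilde w-\tilde wX\|\le2\|X+E\|\|F\|+2\|E\|\|\tilde w\|. \tag{4}$$
For unitary $X$, say, small constants therefore mean that the computed $X^N$ hardly mixes eigenvectors with well separated eigenvalues, even if its forward error is of order $N\epsilon$.

The standard bounds for matrix polynomials have $E=0$ and grow linearly with $N$ (cf. [6], Theorem 4.5, and [8], Lemma 2.2 and Theorem 2.3). Recent work on stable schemes, such as [1], is directed at saving products. A normal matrix can be diagonalized, which reduces the problem to the scalar one. One can also raise the working precision, or simulate a higher one as in [7]. For general matrices and fixed precision we know of no earlier bound (3) with $A_N+Z_N=o(N)$.

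Section 2 shows that PEMA has first-order constants $A+Z\ge N/2$ whenever $d\ge2$, and that no rearrangement of the products gives logarithmic constants. Section 3 gives an algorithm with
$$A_N=O(\log N),\qquad Z_N=O(1)\qquad\text{for } N\epsilon\le0.01,$$
uniformly in $X$ and $d$ (Theorems 2 and 3). For $d\ge N$, every fixed sequence of products and linear combinations that computes $X^N$ has $A>\log_2N-1$ (Theorem 4). Section 4 exhibits the failure of repeated squaring in IEEE arithmetic.

Because (3) contains $\|X\|^n$, it is most informative when $\|X^n\|$ is of that size. This is so for normal matrices, doubly stochastic matrices and weakly damped contractions. Power-bounded matrices are covered by Corollary 1, with constants that depend on $d$ and on the power bound.

Two of our tools come from other subjects. Averaging over translates of a dyadic grid is used in harmonic analysis [4] and in signal denoising [2]. The telescoping sums in Lemma 3 are familiar from the dilation theory of contractions [12].

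## 2. Classical schemes with a matrix argument

**Algorithm 1 (PEMA with Horner's rule [11]).** Let $N=s^h$, $s\ge2$. If $h=1$, use Horner's rule. Otherwise:

1. Compute $X^2,X^3,\dots,X^s$ in turn.
2. Cut the coefficients into consecutive groups of $s$, and evaluate each group at $X$.
3. Regard the results as the coefficients of a polynomial in $X^s$, and repeat.

The case $h=2$ is the splitting of Paterson and Stockmeyer. For $w(X)=X^N$ the algorithm reduces to a sequence of products, which for $s=2$ is repeated squaring.

More generally, a *powering scheme* is a fixed sequence of steps leading from $X$ to $X^N$. Each step forms either the product of two earlier matrices, or the average $(U+V)/2$ of two earlier matrices that represent the same power of $X$.

**Theorem 1.** *Let a powering scheme with $k$ averages have first-order constants $A,Z$ on $\mathbb C^{d\times d}$.*

*(a) If the scheme is Algorithm 1, with any $s$, and $d\ge2$, then $A+Z\ge N/2$.*

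*(b) If $k=0$ and $d\ge2$, then $A+Z\ge\sqrt{(N-1)/2}$.*

*(c) If $d\ge N$, then $A+Z\ge2^{-k}(2^{-k}N-1)$.*

For $k=0$ the bound (c) is attained by the trivial constants $A=N-1$, $Z=0$. Thus with products alone, in large dimension, the freedom to perturb $X$ gains nothing.

*Proof.* Unfold the scheme into a tree, and at each average keep one branch, chosen by an independent fair coin. This gives a random bracketing of a word of $N$ letters $X$. For a product step $v$ representing $X^{n_v}$, let $\pi_v(x)$ be the probability that $v$ occurs with exactly $x$ letters to its left. Different occurrences of $v$ in one bracketing are disjoint. Hence any $n_v$ consecutive values of $\pi_v$ have sum at most $1$.

Take $\|X\|=1$. Let the averages be exact, and let the rounding in step $v$ multiply the product on the left by $I+\epsilon\Sigma_v$, where $\|\Sigma_v\|\le1$. Then $\tilde w=X^N+\epsilon\Gamma+O(\epsilon^2)$, and by (4)
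$$\Gamma=\sum_{v,x}\pi_v(x)X^x\Sigma_vX^{N-x},\qquad \|X\Gamma-\Gamma X\|\le2(A+Z). \tag{5}$$
The examples below are padded with zeros to order $d$.

For (a) and (b) take $X=\operatorname{diag}(\omega,1)$ with $|\omega|=1$, and $\Sigma_v=\sigma_ve_1e_2^T$ with $|\sigma_v|=1$. Put $\hat\pi_v(\omega)=\sum_x\pi_v(x)\omega^x$. For suitable $\sigma_v$, (5) gives
$$2(A+Z)\ge|1-\omega|\sum_v|\hat\pi_v(\omega)|.$$
In (a), each of the $s-1$ products forming $X^s$ occurs at $N/s$ positions, all congruent modulo $s$. Let $\omega$ be an $s$th root of unity nearest to $-1$. Then the right side is at least $|1-\omega|(1-1/s)N\ge N$.

In (b), the sequences $\pi_v$ consist of zeros and isolated ones, with $N-1$ ones in all. By Parseval's identity, $\sum_v|(1-\omega)\hat\pi_v(\omega)|^2$ has mean $2(N-1)$ on the unit circle. So the right side is at least $\sqrt{2(N-1)}$ for some $\omega$.

For (c) we may assume $N>2^k$. Let $X=C$ be the cyclic shift of order $N$, with $C_{i,i+1}=1$ for $i=0,\dots,N-1$ and indices taken modulo $N$. Take $\Sigma_v=\operatorname{diag}(\sigma_v(i))$ with $\sigma_v(i)=\pm1$. Then $\Gamma=\operatorname{diag}(y_i)$, where $y_i=\sum_{v,x}\pi_v(x)\sigma_v(i+x)$. Since $\pi_v$ vanishes outside $[0,N-2]$, suitable signs give
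$$2(A+Z)\ge y_0-y_1=\sum_v\sum_x|\pi_v(x)-\pi_v(x-1)|.$$
A path in the tree meets at most $k$ averages, so each nonzero value of $\pi_v$ is at least $2^{-k}$. If $n_v>2^k$, a maximal run of nonzero values therefore has length at most $2^k$ and sum at most $1$. Its two ends contribute at least $2^{1-k}$ to the inner sum. For such $v$ the inner sum is thus at least $2^{1-k}\sum_x\pi_v(x)$.

Finally, every bracketing has at least $2^{-k}N-1$ products of degree above $2^k$. Indeed, if there are $l$ of them, removing them leaves $l+1$ subtrees with at most $2^k$ letters each. This proves (c). ∎

## 3. A new averaged algorithm (APEMA)

In repeated squaring, the error of the $j$th square enters the word $X^N$ only at positions divisible by $2^j$. A perturbation of $X$ enters at all positions alike. We remove this difference by averaging over all translates of the dyadic grid, which can be done at little cost.

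Define $p$ by $2^{p-1}\le N<2^p$. Given matrices $Y_0,\dots,Y_{p-1}$, define $S_j(n)$ for $0\le n<2^{p-j}$ by $S_j(0)=I$, $S_j(1)=Y_j$ and, for $k\ge1$,
$$\begin{aligned}S_j(2k+1)&=\tfrac12\bigl[Y_jS_{j+1}(k)+S_{j+1}(k)Y_j\bigr],\\ S_j(2k)&=\tfrac12\bigl[S_{j+1}(k)+Y_jS_{j+1}(k-1)Y_j\bigr].\end{aligned}\tag{6}$$
The first formula also holds for $k=0$. If $Y_j=X^{2^j}$ for all $j$, then $S_j(n)=X^{2^jn}$.

Put $a_n=0$ for $n>N$, and
$$W_j(r)=\sum_{0\le k<2^{p-j}}a_{r+2^jk}\,S_j(k). \tag{7}$$
Separate the term $k=0$, the odd $k$ and the positive even $k$. For arbitrary $Y_j$, (6) gives
$$W_j(r)=\tfrac12\Bigl\{\bigl[(a_rI+U)+Y_jV\bigr]+(V+Y_jV')Y_j\Bigr\}, \tag{8}$$
where $U=W_{j+1}(r)$, $V=W_{j+1}(r+2^j)$ and $V'=W_{j+1}(r+2^{j+1})$.

**Algorithm 2 (APEMA).** Let $q=\lfloor p/2\rfloor$.

1. Put $Y_0=X$, and compute $Y_j=Y_{j-1}^2$ for $j=1,\dots,p-1$.
2. For $j=p-1,\dots,q$ compute all $S_j(n)$ by (6).
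3. For $r=0,\dots,2^{q+1}-2$ compute $W_q(r)$ by (7), with pairwise summation.
4. For $j=q-1,\dots,0$ and $r=0,\dots,2^{j+1}-2$ compute $W_j(r)$ by (8). Return $W_0(0)$.

**Algorithm 3 (APEMA for $X^N$).** Let $n_j=\lfloor N/2^j\rfloor$.

1. Compute $Y_0,\dots,Y_{p-1}$ as above.
2. For $j=p-2,\dots,0$ compute $S_j(n_j)$ and $S_j(n_j-1)$ by (6). This requires only $S_{j+1}(n_{j+1})$ and $S_{j+1}(n_{j+1}-1)$. Return $S_0(N)$.

For $N=2^p-1$, step 2 reduces to
$$S:=Y_{p-1};\qquad S:=\tfrac12(Y_jS+SY_j)\quad\text{for } j=p-2,\dots,0 .$$

### 3.1. Total cost of APEMA

In step 2 of Algorithm 2, each $S_{j+1}(k)$ gives rise to at most three products, fewer than $3\cdot2^{p-q}$ in all. Step 4 needs fewer than $6\cdot2^q$. The total is at most
$$9\cdot2^{p/2}+p\le13\sqrt N+p$$
matrix products, together with $O(N)$ matrix additions and multiplications by scalars. The Paterson–Stockmeyer method needs about $2\sqrt N$ products.

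Algorithm 3 uses at most $5(p-1)$ products and $2(p-1)$ averages. For $N=2^p-1$ these numbers fall to $3(p-1)$ and $p-1$. By Theorem 1(c), a powering scheme with constants $N^{o(1)}$ in all dimensions needs at least $(\frac12-o(1))\log_2N$ averages.

### 3.2. Error analysis of APEMA

From now on $Y_j$ denotes the *computed* matrix, and $S_j(n)$, $W_j(r)$ denote the *exact* values of (6), (7) for these $Y_j$. Put $\theta=1+\epsilon$.

A *dyadic interval* is a set of integers $[2^jl,2^j(l+1))$. For $n<2^p$, partition $[t,t+n)$ into its maximal dyadic subintervals. Let $\Pi(t,n)$ be the product, from left to right, of one factor $Y_j$ for each part of length $2^j$. It has period $2^p$ in $t$, and $\Pi(t,0)=I$.

**Lemma 1.** *For arbitrary $Y_j$ and $0\le n<2^p$,*
$$S_0(n)=2^{-p}\sum_{t=0}^{2^p-1}\Pi(t,n). \tag{9}$$

*Proof.* The cases $n=0,1$ are clear. Let $\Pi'$ be formed in the same way from $Y_1,Y_2,\dots$. Then
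$$\begin{aligned}\Pi(2\tau,2k+1)&=\Pi'(\tau,k)Y_0,&\qquad\Pi(2\tau+1,2k+1)&=Y_0\Pi'(\tau+1,k),\\ \Pi(2\tau,2k)&=\Pi'(\tau,k),&\Pi(2\tau+1,2k)&=Y_0\Pi'(\tau+1,k-1)Y_0.\end{aligned}$$
Average over $\tau$, use induction on $p$, and compare with (6). ∎

**Lemma 2.** *If $\|Y_j\|\le\rho^{2^j}$ for all $j$, then the steps after step 1 of Algorithm 2 or 3 return a matrix $\tilde w$ with*
$$\Bigl\|\tilde w-\sum_na_nS_0(n)\Bigr\|\le(\theta^{4p}-1)\sum_n|a_n|\rho^n .$$

*Proof.* Say that a computed value $\tilde V$ of $V$ has type $(v,l)$ if $\|V\|\le v$ and $\|\tilde V-V\|\le(\theta^l-1)v$. By (2), multiplication by $Y_j$ gives type $(\rho^{2^j}v,l+1)$, and multiplication by $a$ gives type $(|a|v,l+1)$. Adding types $(v,l)$ and $(v',l')$ gives type $(v+v',\max(l,l')+1)$.

An operand passes through at most three rounded operations in (6), and at most four in (8). In step 3 it passes through $1+p-q$. By induction, the computed $S_j(n)$ has type $(\rho^{2^jn},3(p-1-j))$, and the computed $W_j(r)$ has type $\bigl(\sum_k|a_{r+2^jk}|\rho^{2^jk},\,4(p-j)\bigr)$. ∎

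The derivative of the $n$th power at $X$ is
$$D_n(G)=\sum_{i=0}^{n-1}X^iGX^{n-1-i},$$
and we put $D_n=0$ for $n\le0$. In the scalar case an error in a power of $X$ is carried back to $X$ by division. The next lemma replaces this division. It applies to singular matrices too.

**Lemma 3.** *Let $\|X\|\le1$ and let $l\ge0$ be an integer. For every $\Delta$ there is a matrix $G$ such that $\|G\|\le2\|\Delta\|$ and*
$$\|D_{n-l}(\Delta)-D_n(G)\|\le3l\|\Delta\|\qquad\text{for all } n\ge0 .$$

*Proof.* Put $U=X^l$, $P=I-UU^*$ and $Q=I-U^*U$, so that $0\preceq P,Q\preceq I$. Then
$$\Delta=UG_1+G_2U+P\Delta Q,\qquad\text{where } G_1=U^*\Delta,\quad G_2=P\Delta U^*.$$
Take $G=G_1+G_2$. The sum $D_{n-l}(UG_1)$ is $D_n(G_1)$ with at most $l$ terms omitted. The same holds for $D_{n-l}(G_2U)$ and $D_n(G_2)$. The omitted terms have total norm at most $2l\|\Delta\|$.

For $r=n-l>0$, the matrix $D_r(P\Delta Q)$ is the product of the block row $(X^iP^{1/2})_{0\le i<r}$, the block diagonal matrix with blocks $P^{1/2}\Delta Q^{1/2}$, and the block column $(Q^{1/2}X^{r-1-i})_{0\le i<r}$. Telescoping gives
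$$\sum_{i<r}X^iP(X^i)^*=\sum_{i<r}\bigl[X^i(X^i)^*-X^{i+l}(X^{i+l})^*\bigr]\preceq\sum_{i<l}X^i(X^i)^*\preceq lI .$$
So the row has norm at most $\sqrt l$. The column is bounded in the same way. Hence $\|D_r(P\Delta Q)\|\le l\|\Delta\|$. ∎

**Lemma 4.** *Let $N\ge1$, $N\epsilon\le0.01$ and $\|X\|\le1$. Let $Y_0=X$ and $Y_j=Y_{j-1}^2+\Delta_j$, where $\|\Delta_j\|\le\epsilon\|Y_{j-1}\|^2$ for $1\le j<p$. Then there is a matrix $E$ with $\|E\|\le2.03\,\epsilon$ such that, for all $0\le n\le N$,*
$$\Bigl\|\sum_{j=1}^{p-1}2^{-j}D_{n-2^j+1}(\Delta_j)-D_n(E)\Bigr\|\le3.04\,p\epsilon, \tag{10}$$
$$\|S_0(n)-(X+E)^n\|\le3.04\,p\epsilon+3n^2\epsilon^2. \tag{11}$$

*Proof.* By induction $\|Y_j\|\le\theta^{2^j-1}$, so $\|\Delta_j\|\le\epsilon\theta^{2^j-2}\le1.0101\,\epsilon$. Let $G_j$ be given by Lemma 3 for $\Delta_j$ and $l=2^j-1$. Then $E=\sum_j2^{-j}G_j$ has the stated norm and satisfies (10).

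Substitute $Y_j=Y_{j-1}^2+\Delta_j$ repeatedly in $\Pi(t,n)$. We obtain a sum of words in $X$ and the $\Delta_j$, one for each family of disjoint dyadic subintervals of $[t,t+n)$ of length at least $2$. Thus
$$\Pi(t,n)=X^n+\sum_{j\ge1}\ \sum_{\substack{0\le i\le n-2^j\\ 2^j\mid t+i}}X^i\Delta_jX^{n-2^j-i}+R, \tag{12}$$
where $R$ collects the words with two or more letters $\Delta_j$.

The norm of each word is at most its value at the scalars $X=1$, $\Delta_j=\epsilon\theta^{2^j-2}$. For these scalars $\Pi(t,n)=\theta^\nu$, where $\nu\le n$ is the number of dyadic subintervals of length at least $2$. Each of the $\nu$ linear words then has value at least $\epsilon$. Since $e^x-1-x\le0.51x^2$ on $[0,0.05]$,
$$\|R\|\le\theta^\nu-1-\nu\epsilon\le0.51\,n^2\epsilon^2 .$$

Now average (12) over $t$. The condition $2^j\mid t+i$ holds for a fraction $2^{-j}$ of all $t$, whatever $i$ is. By (9), the linear part of $S_0(n)$ is exactly the sum over $j$ in (10). Finally,
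$$\|(X+E)^n-X^n-D_n(E)\|\le0.51\,(2.03\,n\epsilon)^2 .$$
Adding the three estimates gives (11). ∎

**Theorem 2.** *Assume (2) and $N\epsilon\le0.01$. For every square matrix $X$, Algorithms 2 and 3 satisfy (3) with*
$$A_N=8p+3N^2\epsilon,\qquad Z_N=2.1 .$$
*The matrix $E$ is determined by step 1 and does not depend on the coefficients.*

*Proof.* Apply Lemma 2 with $\rho=\theta\|X\|$. Since $p\le N$, we have $(\theta^{4p}-1)\theta^N\le4.3\,p\epsilon$. This settles the case $X=0$. Otherwise apply Lemma 4 to the matrices $Y_j/\|X\|^{2^j}$. This scaling divides $S_0(n)$ by $\|X\|^n$. Multiply (11) by $|a_n|\|X\|^n$, sum over $n$, and add the bound from Lemma 2. ∎

The term $3N^2\epsilon$ dominates when $N$ is well above $\epsilon^{-1/2}$. We remove it, at the price of at most $4p$ more products, by changing step 1.

**Step 1′.** Let $m=2^J$ be the largest power of two with $m^2\le Np$. Compute $Y_0,\dots,Y_J$ by squaring. Replace $Y_J$ by the value of $X^m$ that step 2 of Algorithm 3 computes from these matrices. Then continue squaring to obtain $Y_{J+1},\dots,Y_{p-1}$.

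**Theorem 3.** *There is an absolute constant $c_1$ with the following property. If (2) holds and $N\epsilon\le0.01$, then for every square matrix $X$, Algorithms 2 and 3 with step 1′ satisfy (3) with*
$$A_N=c_1p,\qquad Z_N=c_1 .$$
*Again $E$ does not depend on the coefficients.*

The proof is in the Appendix. We note two consequences.

**Corollary 1.** *Let $\|TXT^{-1}\|\le1$, $\kappa=\|T\|\|T^{-1}\|$ and $N\kappa^3\epsilon\le0.01$. The algorithms of Theorem 3, which make no use of $T$, return $w(X+E)+F$ with*
$$\|E\|\le c_1\kappa^4\epsilon,\qquad \|F\|\le c_1\kappa^4p\,\epsilon\sum_n|a_n| .$$

*Proof.* Conjugating the whole computation by $T$ gives a computation at $TXT^{-1}$ that obeys (2) with $\kappa^3\epsilon$ in place of $\epsilon$. Apply Theorem 3 and conjugate back. ∎

By the Kreiss matrix theorem (cf. [10], Chapter 4), if $\|X^n\|\le M$ for all $n$, then such a $T$ exists with $\kappa$ bounded in terms of $d$ and $M$.

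**Corollary 2.** *There are absolute constants $c_2,c_3>0$ with the following property. Let $\|H\|\ge1$ and $4\|H\|\le N\le9\|H\|$, and let $\mu$ be the largest eigenvalue of $(H+H^*)/2$. Suppose that $\|X-e^{H/N}\|\le c\epsilon$, where $c\ge1$ and $c\epsilon\|H\|\le c_2$. Then Algorithm 3 with step 1′ returns $e^{H+\Delta H}+F$, where*
$$\|\Delta H\|\le c_3\,c\,\epsilon\|H\|,\qquad\|F\|\le c_3\,\epsilon\,(1+\log\|H\|)\,e^{\mu}.$$

*Proof.* Take $E$ from Theorem 3. We have $\|e^{H/N}-I\|<0.3$ and $\|X+E-e^{H/N}\|=O(c\epsilon)$. The latter is below $0.2$ if $c_2$ is small. The logarithmic series has Lipschitz constant $2$ on the ball $\|Y-I\|\le1/2$. Hence $X+E=e^{(H+\Delta H)/N}$ with $\|\Delta H\|=O(Nc\epsilon)$. Moreover $\|e^{H/N}\|\le e^{\mu/N}$ and $\mu/N\ge-1/4$, so $\|X\|^N\le e^\mu(1+1.3c\epsilon)^N=O(e^\mu)$. ∎

This is a mixed forward–backward error bound for scaling and squaring with an averaged squaring phase. For skew-Hermitian and dissipative $H$ we have $e^\mu\le1$. The bound says little when $e^\mu$ is much larger than $\|e^H\|$.

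### 3.3. Optimality of the logarithm

We now admit subtractions and sums of different powers. This includes, for example, corrections by computed residuals or commutators.

**Theorem 4.** *Consider a fixed finite sequence of products and linear combinations with constant complex coefficients, which starts from $I$ and $X$ and gives $X^N$ in exact arithmetic. If it has first-order constants $A,Z$ on $\mathbb C^{d\times d}$ with $d\ge N$, then*
$$A>\log_2N-1,$$
*however large $Z$ is.*

*Proof.* Put $f(0)=0$ and $f(n)=n\log_2n-n+1$ for $n\ge1$. Let
$$\delta_{ab}=f(a+b)-f(a)-f(b).$$
If $ab=0$, then $\delta_{ab}=0$. Otherwise $\delta_{ab}+1$ is $a+b$ times the binary entropy of $a/(a+b)$, so $|\delta_{ab}|\le a+b-1$.

Let $C$ be the cyclic shift of order $N$, and take $X=tC$ with $t>0$ small. (If $d>N$, pad $X$ and the errors with zeros, and apply $\phi$ below to the leading block.) Define
$$\phi(Y)=Y_{00}-\tfrac1N\operatorname{tr}Y,\qquad\text{so that } |\phi(Y)|\le2\|Y\| .$$
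Since $C^N=I$, every $D_N(E)$ commutes with $C$ and so has constant diagonal. Thus $\phi(X^N)=\phi(D_N(E))=0$, and (3) gives
$$|\phi(\tilde w)|\le2A\epsilon t^N+o(\epsilon). \tag{13}$$

For $a,b\ge1$ with $n=a+b\le N$, put
$$\Sigma_{ab}=\frac{\delta_{ab}}{n-1}\operatorname{diag}(\underbrace{1,\dots,1}_{N-n+1},\underbrace{-1,\dots,-1}_{n-1}),$$
and put $\Sigma_{ab}=0$ in all other cases. Then $\|\Sigma_{ab}\|\le1$. If $x,y\ge0$ and $x+a+b+y=N$, then $C^x\Sigma_{ab}C^{a+b+y}=C^x\Sigma_{ab}C^{-x}$. Its $(0,0)$ entry is the $(x,x)$ entry of $\Sigma_{ab}$, and $x\le N-a-b$. Subtracting the mean of the diagonal gives
$$\phi(X^x\Sigma_{ab}X^{a+b+y})=2t^N\delta_{ab}/N. \tag{14}$$

Fix $0<\gamma<1$. Let all linear combinations be exact. In a product whose exact factors are $g(X)=\sum g_aX^a$ and $h(X)=\sum h_bX^b$, let the rounding error be
$$\gamma\epsilon\sum_{a,b}g_ah_b\,\Sigma_{ab}X^{a+b}.$$
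This is zero if $g$ or $h$ is the zero polynomial. Otherwise the terms of lowest degree dominate, and its norm is at most $\gamma\epsilon(1+O(t))\|g(X)\|\|h(X)\|$. There are finitely many products, and the computed factors tend to the exact ones as $\epsilon\to0$. So for every sufficiently small fixed $t$, these errors obey (2) once $\epsilon$ is small enough.

The first-order error of each step is $\gamma\epsilon$ times a formal linear combination of expressions $X^x\Sigma_{ab}X^{a+b+y}$. Replace each such expression by $\delta_{ab}\lambda^{x+a+b+y}$. We claim that, for a step with exact value $g(X)$, the combination becomes $\sum_nf(n)g_n\lambda^n$. This is true for $I$ and $X$ because $f(0)=f(1)=0$, and it is preserved by linear combinations. For a product, the two inherited errors and the new one give
$$\sum_{a,b}g_ah_b\bigl(f(a)+f(b)+\delta_{ab}\bigr)\lambda^{a+b}=\sum_{a,b}g_ah_b\,f(a+b)\lambda^{a+b},$$
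which proves the claim.

For the last step we obtain $f(N)\lambda^N$. By (14), the expressions of degree $N$ contribute $2\gamma\epsilon t^Nf(N)/N$ to $\phi(\tilde w)$. Those of lower degree have zero diagonal. Hence
$$\phi(\tilde w)=2\gamma\epsilon t^N\bigl(f(N)/N+O(t)\bigr)+O(\epsilon^2).$$
Compare this with (13). Let $\epsilon\to0$, then $t\to0$, then $\gamma\to1$. We get $A\ge f(N)/N>\log_2N-1$. ∎

Theorem 4 leaves open whether the logarithm is necessary in a fixed dimension.

*Table 1: Cost and first-order constants, $p=\lfloor\log_2N\rfloor+1$.*

| Algorithm | Matrix products | Constants |
|---|---|---|
| Horner, $d\ge2$ | about $N$ | $A+Z\ge N/2$ |
| Paterson–Stockmeyer, $N=s^2$, $d\ge2$ | about $2\sqrt N$ | $A+Z\ge N/2$ |
| Repeated squaring, $N=2^h$, $d\ge2$ | $\log_2N$ | $A+Z\ge N/2$ |
| Algorithm 2 | $\le13\sqrt N+p$ | $A=8p$, $Z=2.1$ |
| Algorithm 3 | $\le5\log_2N$ | $A=8p$, $Z=2.1$ |
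| Any scheme of Theorem 4, $d\ge N$ | arbitrary | $A>\log_2N-1$ |

## 4. A numerical example

The errors in Theorem 1 were chosen freely within the model. The following example, worked out by hand, shows the same effect in IEEE double precision. We use rounding to nearest, without fused multiply-add, so that $\epsilon_M=2^{-53}$. Let
$$X=\begin{pmatrix}\eta&1\\1&0\end{pmatrix},\qquad\eta=2^{-27}.$$
Since $1+\eta^2$ is rounded to $1$, all the computed squares have the form
$$Y_j=\begin{pmatrix}\alpha_j&\beta_j\\\beta_j&\alpha_j\end{pmatrix},\qquad \alpha_1=1,\quad\beta_1=\eta .$$
Rounding is monotone, so
$$\alpha_{j+1}=fl\bigl(fl(\alpha_j^2)+fl(\beta_j^2)\bigr)\ge1,\qquad\beta_{j+1}=2\,fl(\alpha_j\beta_j)\ge2\beta_j .$$
For $N=2^h$ this gives
$$\|XY_h-Y_hX\|=\eta\beta_h\ge N\eta^2/2=N\epsilon_M/4 .$$

For real $2\times2$ matrices, (2) holds with $\epsilon=4.01\,\epsilon_M$. Let $h\le20$, so that $\|X\|^{N+1}\le1.008$ and $\|Y_h\|\le1.01\|X\|^N$. Suppose that $Y_h=(X+E)^N+F$, and put
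$$\chi=\|E\|/\|X\|+\|F\|/\|X\|^N .$$
Either $\chi>0.01$, or (4) yields $N\epsilon_M/4\le2.04\,\chi$. In both cases $\chi\ge N\epsilon_M/8.2$.

Take $N=2^{20}$. For repeated squaring, every representation of the result has $\chi>120\,000\,\epsilon_M$, although $X$ is symmetric and nonnegative. By Theorem 2, the result of Algorithm 3 has a representation with $\chi<700\,\epsilon_M$.

## Appendix. Error analysis of step 1′

We prove Theorem 3. The case $X=0$ follows from Lemma 2, so by scaling we may take $\|X\|=1$. All constants implied by $O(\cdot)$ are absolute.

Since $2\le p\le N$, we have $2\le m\le N$. Put $K=\lfloor N/m\rfloor$. From $\frac12\sqrt{Np}<m\le\sqrt{Np}$ we get
$$m^2\epsilon\le0.01p,\qquad K^2p\epsilon\le0.04,\qquad mK\epsilon\le0.01,\qquad p\le2m. \tag{15}$$

*The lower levels.* Apply Lemma 4, with $m$ in place of $N$, before $Y_J$ is replaced. Let $E$ be the resulting perturbation, and put $B=X+E$. Then $\|B\|^N=O(1)$. By (11) and (15),
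$$S_0(n)=B^n+O(p\epsilon)\qquad\text{for } n<m, \tag{16}$$
and these matrices do not involve $Y_J$. By (11) for $n=m$ and Lemma 2, the new $Y_J$ equals $B^m+O(p\epsilon)$.

It follows that $\|Y_J\|\le1+O(m\epsilon)$, and that $\|Y_j\|\le(1+O(\epsilon))^{2^j}$ for all $j$. By Lemma 2 it now suffices to find one matrix $E'=O(\epsilon)$ such that $S_0(n)=(B+E')^n+O(p\epsilon)$ for all $n\le N$.

*The upper levels.* Apply Lemma 4, with $K$ in place of $N$, to the matrices $Y_{J+i}/\sigma^{2^i}$, where $\sigma=\max(1,\|Y_J\|)$. Since $\sigma^K=O(1)$, there is a matrix $\Delta=O(p\epsilon)$ such that $S_J(k)=(B^m+\Delta)^k+O(p\epsilon)$ for all $k\le K$. The terms of higher order in $\Delta$ are $O(K^2p^2\epsilon^2)=O(p\epsilon)$. Hence
$$S_J(k)=B^{mk}+T_k+O(p\epsilon),\qquad T_k=\sum_{i=0}^{k-1}B^{mi}\Delta B^{m(k-1-i)}=O(Kp\epsilon). \tag{17}$$

*Joining the levels.* Let $m\le n\le N$. For each $0\le a<m$ write $n=a+km+b$ with $0\le b<m$. As $a$ varies, $b$ takes each of its values once. Put $L_a=\Pi(-a,a)$ and $R_b=\Pi(0,b)$. Set $t=m\tau-a$ in (9) and average over $\tau$ first. Lemma 1 for $Y_J,Y_{J+1},\dots$ gives
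$$S_0(n)=\frac1m\sum_{a=0}^{m-1}L_a\,S_J(k)\,R_b .$$
By (12), both $L_a-B^a$ and $R_b-B^b$ are $O(m\epsilon)$. By (15), any term containing two or more of $L_a-B^a$, $T_k$, $R_b-B^b$ is $O(p\epsilon)$. So (17) yields
$$S_0(n)=B^n+\frac1m\sum_{a=0}^{m-1}\Bigl[(L_a-B^a)B^{n-a}+B^{n-b}(R_b-B^b)+B^aT_kB^b\Bigr]+O(p\epsilon). \tag{18}$$

*The first two terms.* Let $\xi_j(l)=1-2^{-j}$ if $2^j\mid l$, and $\xi_j(l)=-2^{-j}$ otherwise. Any sum of consecutive values of $\xi_j$ has modulus at most $1$. We have $B^a=X^a+D_a(E)+O(m^2\epsilon^2)$. Together with (10), (12) and (15), this gives
$$L_a-B^a=\sum_{j=1}^{J-1}\ \sum_{i=0}^{a-2^j}\xi_j(a-i)\,X^i\Delta_jX^{a-2^j-i}+O(p\epsilon).$$
Multiply on the right by $X^{m-a}$ and average over $a$. The coefficient of $X^i\Delta_jX^{m-2^j-i}$ is
$$\frac1m\sum_{a=i+2^j}^{m-1}\xi_j(a-i),$$
which has modulus at most $1/m$. There are at most $mp$ pairs $(i,j)$, so the average is $O(p\epsilon)$.

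Replacing the factor $X^{m-a}$ by $B^{m-a}$ changes this average by $O(m^2\epsilon^2)=O(p\epsilon)$. After multiplication by $B^{n-m}$, we see that the first term in (18) has average $O(p\epsilon)$. The second term is treated in the same way, with left and right exchanged.

*The third term.* Let $D^B_n$ denote $D_n$ with $B$ in place of $X$. The exponents $a+mi$, where $0\le a<m$ and $0\le i<k$, run through $0,\dots,n-m$ once each. Therefore
$$\sum_aB^aT_kB^b=D^B_{n-m+1}(\Delta).$$
Put $\rho=\max(1,\|B\|)$. Apply Lemma 3 to $B/\rho$ with $l=m-1$, and multiply the resulting matrix by $\rho^{1-m}$. We obtain $G=O(p\epsilon)$, independent of $n$, with
$$D^B_{n-m+1}(\Delta)=D^B_n(G)+O(mp\epsilon).$$
Let $E'=G/m$. By (15), $E'=O(p\epsilon/m)=O(\epsilon)$. Now (18) becomes
$$S_0(n)=B^n+D^B_n(E')+O(p\epsilon).$$
By (16) this also holds for $n<m$, because then $D_n^B(E')=O(p\epsilon)$. Finally $N\|E'\|=O(Kp\epsilon)$, so $B^n+D_n^B(E')$ differs from $(B+E')^n$ by $O(K^2p^2\epsilon^2)=O(p\epsilon)$. Theorem 3 follows, with the perturbation $E+E'$. ∎
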